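\documentclass[runningheads,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Nc}{\mathcal{N}}

\begin{document}
\title{A Short Drift Analysis of the $(\mu+1)$-ES in the Homogeneous Progress Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Drift Analysis of the $(\mu+1)$-ES}
\institute{}
\maketitle

\begin{abstract}
In the homogeneous progress model, the fitness of an offspring is that of its
parent plus an independent copy of a random variable $Z$. For
$Z\sim\Nc(-\delta,1)$ and $m=\min\{\mu,e^\delta\}$, Lengler and Ravi determined
the expected growth rate $\Rc_\mu$ of the $(\mu+1)$-ES up to a factor
$O(\log\log m)$, by coupling the algorithm with two modified processes.

We give a short, self-contained proof that works with the algorithm itself. The
upper and the lower bound each come from the one-step drift of an explicit
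potential, estimated uniformly over all populations. The argument also removes
the $\log\log m$ gap: for all $m\ge3$ we obtain
$\Rc_\mu=\Theta\bigl(\frac{\log m}{\mu}\Rc_1\bigr)$, with constants $0.3$
and~$9$.

\keywords{Evolution Strategies \and Drift Analysis \and Population Size}
\end{abstract}

\section{Introduction}

Evolution Strategies (ES) optimise a function by repeatedly mutating candidate
solutions and keeping the better ones. Much of their theory concerns the final
approach to an optimum. When evaluations are expensive, however, a run may end
long before this stage, and what matters is the speed of steady progress far
from any optimum.

Lengler and Ravi~\cite{LR} studied a model of this situation, which they
attribute to Esteban Real. In its noise-free form, a population is just a list
of $\mu$ fitness values. In each step, the $(\mu+1)$-ES copies a random entry,
adds an independent sample of $Z\sim\Nc(-\delta,1)$ to the copy, and deletes the
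smallest of the $\mu+1$ values. The problem is to find the long-run expected
gain per step of the best value, denoted by $\Rc_\mu$.

The obstacle is that the expected gain of the best value depends strongly on the
shape of the population, which keeps changing. The analysis in~\cite{LR}
controls this shape by modifying the algorithm. We show that no such control is
needed if progress is measured by suitable functions of the whole population.

\subsection{Results and Proof Strategies}

Let $m=\min\{\mu,e^\delta\}$. The main result of~\cite{LR} is that
$\Rc_\mu=O(\frac{\log m}{\mu}\Rc_1)$ and
$\Rc_\mu=\Omega(\frac{\log m}{\mu\log\log m}\Rc_1)$. We prove the stronger
statement that, whenever $m\ge3$,
\begin{equation}\label{eq:main}
  0.3\,\frac{\log m}{\mu}\,\Rc_1\;\le\;\Rc_\mu\;\le\;9\,\frac{\log m}{\mu}\,\Rc_1 .
\end{equation}
For $\mu\le e^\delta$, the constant $9$ can be replaced by $e$. The proof uses no
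auxiliary process, coupling, concentration inequality or renewal argument.
Section~\ref{sec:compare} compares our bounds with the explicit ones
in~\cite{LR}.

\paragraph{Intuition.}
Let $g_1\ge\dots\ge g_\mu$ be the fitness values and $f(x)=\E[\max\{Z-x,0\}]$.
The sum $S_k$ of the $k$ best values has drift exactly
$\frac1\mu\sum_i f(g_k-g_i)$. Near zero, $f(x)$ is close to
$\Rc_1e^{-\theta x}$ for some $\theta\approx\delta$. If this were an identity,
then the drift of $\sum_k S_k/k^2$ would factorise, and the Cauchy--Schwarz
inequality would give
\[
  \frac{\Rc_1}{\mu}\Bigl(\sum_{i=1}^\mu e^{\theta g_i}\Bigr)
  \Bigl(\sum_{k=1}^\mu\frac{e^{-\theta g_k}}{k^2}\Bigr)
  \;\ge\;\frac{\Rc_1}{\mu}H_\mu^2,
  \qquad\text{where } H_\mu=\sum_{k=1}^\mu\frac1k .
\]
As $\sum_k S_k/k^2\le H_\mu g_1$, the growth rate would be at least
$\Rc_1H_\mu/\mu$. Equality holds in the display when $g_k=g_1-(\log k)/\theta$.
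This is essentially the profile that the slower process in~\cite{LR} waits for
after every improvement. For our potential it is the \emph{worst} profile, so we
never have to wait for it.

\paragraph{Upper Bound.}
We use the soft maximum $\frac1\lambda\log\sum_i e^{\lambda g_i}$. Jensen's
inequality bounds its drift by a quantity that does not depend on the
population. In~\cite{LR}, the sum is used without the logarithm, with an
exponent below $\delta$ when $\mu\le e^\delta$, and weak individuals are lifted
to keep the population narrow. We take the exponent \emph{above} $\theta$. Then
offspring far behind the leader contribute little, and the logarithm limits the
contribution of those far ahead.

\paragraph{Lower Bound.}
We make the calculation above rigorous for the best $\lfloor m\rfloor$ ranks. In
place of Cauchy--Schwarz, we pair the term $(i,k)$ of the drift with the term
$(k,i)$ and observe that one of the two is always large. This only requires
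knowledge of $f$ on $[-1,1]$.

\subsection{Related Work}

J\"agersk\"upper and Witt~\cite{JW} analysed a $(\mu+1)$-ES on the sphere
function. In the present model, \cite{LR} is the only earlier proof of the
bounds that we know of. We owe to that paper the logarithmic profile behind our
weights and the use of an exponential sum for the upper bound. Our
Theorem~\ref{thm:large} is essentially its Theorem~12, by the same first-moment
calculation. Passing from one-step drift to long-run progress is the standard
additive drift argument; see~\cite{Len}.

The process also belongs to the theory of branching with selection. Durrett and
Remenik~\cite{DR} studied its continuous-time version for symmetric
displacements. Under tail assumptions, they showed that its speed tends to the
branching random walk speed $\min_{\lambda>0}\E[e^{\lambda Z}]/\lambda$ as the
population grows. Brunet, Derrida, Mueller and Munier~\cite[Section~III]{BDMM}
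solved a generational model with offspring intensity $e^{-y}\,dy$. They measure
the position of the population by $\log\sum_i e^{g_i}$, so the soft maximum is
an established tool here. Ding and Shi~\cite{DS} recently solved the
continuous-time version of that exponential model, which has speed
$\log N+\log\log N+o(1)$ with $N$ particles. It corresponds to the idealisation
in our intuition above.

What we add is the rank-weighted potential with its pairing argument, and the
uniform estimate for a soft maximum with a large exponent. Our proofs do not
rely on any of the cited results.

\section{Notation and Preliminaries}

All logarithms are natural. We write $(x)_+=\max\{x,0\}$, $[n]=\{1,\dots,n\}$
and $H_n=\sum_{k\in[n]}1/k$. The standard normal density is $\phi$, its upper
tail is $\Phi^+(x)=\int_x^\infty\phi(u)\,du$, and $\xi(x)=\phi(x)-x\Phi^+(x)$.

Let $Z$ be a real random variable with $\E|Z|<\infty$. A \emph{population} is a
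sorted list $g_1\ge\dots\ge g_\mu$ of reals. One step of the $(\mu+1)$-ES draws a
uniform index $i\in[\mu]$ and a copy of $Z$, independently of each other and of
the past. It then inserts the offspring $g_i+Z$, deletes a smallest entry and
sorts the list. The initial population is fixed but arbitrary. With $g_i(t)$
denoting the values after $t$ steps, the \emph{expected growth rate} is
\[
  \Rc_\mu=\liminf_{t\to\infty}\frac{\E[g_1(t)]-g_1(0)}{t}.
\]
Throughout, we use the non-negative, non-increasing function
\[
  f(x)=\E[(Z-x)_+]=\int_x^\infty\Pr[Z>u]\,du .
\]

A \emph{potential} is a continuous function $P$ of the population such that
$g_\mu\le P\le g_1+C$ for some constant $C$. Its \emph{drift} at a population is
its expected change in one step from there.

\begin{lemma}\label{lem:drift}
Let $P$ be a potential. If at every population $P\ge g_1$ and the drift is at
most $r$, then $\Rc_\mu\le r$. If at every population $P\le g_1$ and the drift is
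at least $r$, then $\Rc_\mu\ge r$.
\end{lemma}
\begin{proof}
The value $P_t$ after $t$ steps is integrable, because $g_\mu$ never decreases
and $g_1$ grows by at most $(Z)_+$ per step. Summing the drift over $t$ steps
gives $\E[g_1(t)]\le\E[P_t]\le P_0+rt$ in the first case, and the reverse
inequalities in the second. Divide by $t$ and let $t\to\infty$. \qed
\end{proof}

An accepted offspring can shift the ranks of many individuals. Its effect on
partial sums is much simpler.

\begin{lemma}\label{lem:sums}
For $k\in[\mu]$, the expected change of $S_k=g_1+\dots+g_k$ in one step is
$\frac1\mu\sum_{i=1}^\mu f(g_k-g_i)$.
\end{lemma}
\begin{proof}
An offspring larger than $g_k$ takes the place of $g_k$ among the $k$ best
values. Any other offspring leaves these values unchanged. So if the parent is
$g_i$, then $S_k$ grows by $(g_i+Z-g_k)_+$, whose mean is $f(g_k-g_i)$. \qed
\end{proof}

\subsection{The Gaussian Distribution}

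For $Z\sim\Nc(-\delta,1)$ we have
$f(x)=\int_{\delta+x}^\infty\Phi^+(u)\,du=\xi(\delta+x)$, since $\xi'=-\Phi^+$
and $\xi$ vanishes at $+\infty$. The next lemma compares $f$ with an exponential
function.

\begin{lemma}\label{lem:gauss}
Let $Z\sim\Nc(-\delta,1)$ with $\delta>0$, and let
$\theta=-f'(0)/f(0)=\Phi^+(\delta)/\xi(\delta)$. Then
$\delta\le\theta\le\delta+2/\delta$, and for all real $x$,
\[
  e^{-\theta x-x^2/2}\;\le\;\frac{f(x)}{f(0)}\;\le\;e^{-\theta x}.
\]
\end{lemma}
\begin{proof}
We first recall the classical fact that tail integrals preserve log-concavity
(see, e.g.,~\cite{BB}). Let $h>0$ be log-concave with finite tails
$T(x)=\int_x^\infty h(u)\,du$. Then $T(x)/h(x)=\int_0^\infty h(x+u)/h(x)\,du$ is
non-increasing in $x$, and hence so is $(\log T)'=-h/T$. Applying this to $\phi$
and then to $\Phi^+$ shows that $\log f$ is concave. It therefore lies below its
tangent at $0$, which is the upper bound on $f$.

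Next, $f(x)=\int_0^\infty z\,\phi(z+\delta+x)\,dz$. Let $W>0$ be a random
variable with density $z\,\phi(z+\delta)/f(0)$. Expanding the square in $\phi$
gives
\[
  f(x)/f(0)=e^{-x^2/2}\,\E\bigl[e^{-x(\delta+W)}\bigr].
\]
Differentiating at $0$ shows that $\theta=\delta+\E[W]\ge\delta$, and Jensen's
inequality then gives the lower bound on $f$. Finally, integration by parts
yields
\[
  \delta\,\E[W]\le\frac1{f(0)}\int_0^\infty z^2(z+\delta)\,\phi(z+\delta)\,dz
  =\frac1{f(0)}\int_0^\infty 2z\,\phi(z+\delta)\,dz=2,
\]
so $\theta\le\delta+2/\delta$. \qed
\end{proof}

\subsection{Single Individual}

The potential $g_1$ recovers the formula for $\Rc_1$ from~\cite{LR}. It also
shows that no population size does better than $\mu=1$.

\begin{lemma}\label{lem:single}
We have $\Rc_1=f(0)$, and $\Rc_1/\mu\le\Rc_\mu\le\Rc_1$ for every $\mu$. In
particular, $\Rc_1=\xi(\delta)$ if $Z\sim\Nc(-\delta,1)$.
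\end{lemma}
\begin{proof}
By Lemma~\ref{lem:sums}, the drift of $g_1$ is $\frac1\mu\sum_i f(g_1-g_i)$.
Every summand lies in $[0,f(0)]$ and the first equals $f(0)$. Thus
$f(0)/\mu\le\Rc_\mu\le f(0)$ by Lemma~\ref{lem:drift}. \qed
\end{proof}

\section{Upper Bound}

We begin with a bound for an arbitrary mutation distribution.

\begin{lemma}\label{lem:upper}
For every $\lambda>0$,
\[
  \Rc_\mu\le\frac1\lambda\,\E\Bigl[\log\Bigl(1+\frac{e^{\lambda Z}}{\mu}\Bigr)\Bigr].
\]
\end{lemma}
\begin{proof}
Let $V=\frac1\lambda\log\sum_i e^{\lambda g_i}$, so that
$g_1\le V\le g_1+(\log\mu)/\lambda$. The weights $w_i=e^{\lambda(g_i-V)}$ sum to
$1$. Inserting $g_i+Z$ multiplies $e^{\lambda V}$ by $1+w_ie^{\lambda Z}$, and the
deletion can only decrease it. By concavity of the logarithm, the drift of $V$
is therefore at most
\[
  \frac1\lambda\,\E\Bigl[\frac1\mu\sum_{i=1}^\mu\log\bigl(1+w_ie^{\lambda Z}\bigr)\Bigr]
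  \le\frac1\lambda\,\E\Bigl[\log\Bigl(1+\frac{e^{\lambda Z}}{\mu}\Bigr)\Bigr].
\]
Now apply Lemma~\ref{lem:drift}. \qed
\end{proof}

The two ranges of $\mu$ correspond to two choices of $\lambda$.

\begin{theorem}\label{thm:upper}
If $Z\sim\Nc(-\delta,1)$ with $\delta>0$, then for every $\mu\ge3$,
\[
  \Rc_\mu\le e\,\frac{\log\mu}{\mu}\,\Rc_1 .
\]
\end{theorem}
\begin{proof}
Let $X$ be exponentially distributed with mean $1$ and independent of $Z$. For
every real $y$ we have $\log(1+e^y)\le\E[(y+X)_+]$, because the right side equals
$e^y$ for $y\le0$ and $y+1$ for $y\ge0$. Put $s=1-1/\log\mu\in(0,1)$ and
$\lambda=\theta/s$, with $\theta$ from Lemma~\ref{lem:gauss}. Taking
$y=\lambda Z-\log\mu$ in Lemma~\ref{lem:upper} and then using
$f(x)\le\Rc_1e^{-\theta x}$, we get
\[
  \Rc_\mu\le\E\Bigl[f\Bigl(\frac{\log\mu-X}{\lambda}\Bigr)\Bigr]
  \le\Rc_1\,\mu^{-s}\,\E\bigl[e^{sX}\bigr]=\Rc_1\,\frac{\mu^{-s}}{1-s}.
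\]
Here $\mu^{-s}=e/\mu$ and $1/(1-s)=\log\mu$. \qed
\end{proof}

\begin{theorem}\label{thm:large}
If $Z\sim\Nc(-\delta,1)$ with $\delta>0$, then for every $\mu\ge1$,
\[
  \Rc_\mu\le\sqrt{2\pi}\,\Bigl(1+\frac3{\delta^2}\Bigr)\frac{\delta}{\mu}\,\Rc_1 .
\]
\end{theorem}
\begin{proof}
Lemma~\ref{lem:upper} with $\lambda=\delta$ and $\log(1+u)\le u$ gives
$\Rc_\mu\le\E[e^{\delta Z}]/(\delta\mu)=\sqrt{2\pi}\,\phi(\delta)/(\delta\mu)$. By
Lemma~\ref{lem:gauss},
$\phi(\delta)=\xi(\delta)+\delta\Phi^+(\delta)=(1+\delta\theta)\Rc_1\le(\delta^2+3)\Rc_1$.
\qed
\end{proof}

\section{Lower Bound}

Again we first treat an arbitrary mutation distribution.

\begin{lemma}\label{lem:lower}
Let $n\in[\mu]$ and $c,\theta>0$. If $f(x)\ge c\,e^{-\theta x}$ whenever
$|x|\le(\log n)/\theta$, then $\Rc_\mu\ge cH_n/(2\mu)$.
\end{lemma}
\begin{proof}
Consider the potential
\[
  L=\frac1{H_n}\sum_{k=1}^n\frac{S_k}{k^2}.
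\]
It is a weighted average of the means $S_k/k$, so $g_\mu\le L\le g_1$. By
Lemma~\ref{lem:sums} and $f\ge0$, its drift is at least
\begin{equation}\label{eq:driftL}
  \frac1{\mu H_n}\sum_{i,k\in[n]}\frac{f(g_k-g_i)}{k^2}.
\end{equation}
Call $(i,k)\in[n]^2$ \emph{good} if $g_k-g_i\le\log(i/k)/\theta$. As $f$ is
non-increasing and $|\log(i/k)|\le\log n$, a good pair satisfies
\[
  \frac{f(g_k-g_i)}{k^2}\ge\frac{f\bigl(\log(i/k)/\theta\bigr)}{k^2}\ge\frac{c}{ik}.
\]
Exchanging $i$ and $k$ negates both sides of the defining inequality, so at
least one of $(i,k)$ and $(k,i)$ is good. The good pairs thus carry at least half
of the symmetric sum $\sum_{i,k\in[n]}c/(ik)=cH_n^2$. Hence \eqref{eq:driftL} is
at least $cH_n/(2\mu)$, and Lemma~\ref{lem:drift} applies. \qed
\end{proof}

For the Gaussian, one application covers both ranges of $\mu$.

\begin{theorem}\label{thm:lower}
If $Z\sim\Nc(-\delta,1)$ with $\delta>0$, then for every $\mu\ge1$ and
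$m=\min\{\mu,e^\delta\}$,
\[
  \Rc_\mu\ge\frac1{2\sqrt e}\,\frac{\log m}{\mu}\,\Rc_1 .
\]
\end{theorem}
\begin{proof}
Take $n=\lfloor m\rfloor$ and $\theta$ from Lemma~\ref{lem:gauss}. Then
$(\log n)/\theta\le\delta/\theta\le1$, so that lemma allows $c=\Rc_1/\sqrt e$ in
Lemma~\ref{lem:lower}. Finally, $H_n\ge\log(n+1)\ge\log m$. \qed
\end{proof}

\begin{corollary}\label{cor:main}
If $Z\sim\Nc(-\delta,1)$ and $m=\min\{\mu,e^\delta\}\ge3$, then \eqref{eq:main}
holds.
\end{corollary}
\begin{proof}
The lower bound follows from Theorem~\ref{thm:lower}, as $1/(2\sqrt e)>0.3$. For
the upper bound, use Theorem~\ref{thm:upper} if $m=\mu$. Otherwise
$\log m=\delta\ge\log3$, so $\sqrt{2\pi}(1+3/\delta^2)<9$ and
Theorem~\ref{thm:large} applies. \qed
\end{proof}

\section{Comparison with Earlier Results}\label{sec:compare}

The proof of the main result is now complete. This section relates it to the
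constants and the simulations in~\cite{LR}.

\subsection{Explicit Bounds}

The four theorems of~\cite{LR} are stated for the modified processes. The table
lists the bounds on $\mu\Rc_\mu/\Rc_1$ that they are used to obtain, next to ours.

\begin{center}
\renewcommand{\arraystretch}{1.5}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{llll}
\hline
In \cite{LR} & Range & Bound there & Bound here\\
\hline
Thm.~11 & $4\le\mu\le e^\delta$ & $\le330\log\mu$ & $\le e\log\mu$\\
Thm.~12 & $\mu\ge4$ & $\le4\delta$ & $\le\sqrt{2\pi}\,(1+3/\delta^2)\,\delta$\\
Thm.~16 & $3\le\mu\le e^\delta$ & $\ge\frac{\log\mu}{770(1+\log\log\mu)}$
        & $\ge\frac{\log\mu}{2\sqrt e}$\\
Thm.~17 & $\mu>e^\delta$ & $\ge\frac{\delta}{770(1+\log\delta)}$
        & $\ge\frac{\delta}{2\sqrt e}$\\
\hline
\end{tabular}
\end{center}

In the first and third rows, our bound is stronger throughout the range. In the
second row it is stronger for $\delta\ge2.25$, and in the fourth for
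$\delta\ge0.37$. These two statements of~\cite{LR} tacitly require that $\delta$ is
not too small: by Lemma~\ref{lem:single}, the bound $4\delta$ fails for
$\delta<1/4$, and the bound in the fourth row fails as $\delta$ decreases to
$1/e$. The proof of Theorem~12 there ends with the inequality
$\sqrt{2\pi}(\delta^2+3)\le4\delta^2$, which is exactly the condition under which
our bound is at most $4\delta$.

\subsection{Experimental Results}

The simulations in~\cite{LR} closely follow the curve $\Rc_1H_\mu/\mu$. Keeping
both terms of each pair in Lemma~\ref{lem:lower} shows that this curve is
asymptotically a lower bound when $\log(2\mu)=o(\delta)$.

\begin{proposition}
If $Z\sim\Nc(-\delta,1)$ with $\delta>0$, then for every $\mu\ge1$,
\[
  \Rc_\mu\ge\exp\Bigl(-\frac{\log^2(2\mu)}{2\delta^2}\Bigr)\frac{H_\mu}{\mu}\,\Rc_1 .
\]
\end{proposition}
\begin{proof}
Let $a=\log(2\mu)/\theta\le\log(2\mu)/\delta$ and $c=e^{-a^2/2}\Rc_1$. By
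Lemma~\ref{lem:gauss}, $f(x)\ge ce^{-\theta x}$ on $[-a,a]$. We claim that
\[
  \frac{f(d)}{k^2}+\frac{f(-d)}{i^2}\ge\frac{2c}{ik}
  \qquad\text{for all real $d$ and all $i,k\in[\mu]$.}
\]
For $|d|\le a$ this is the inequality of arithmetic and geometric means. For
$d<-a$ the first term suffices, since $f(d)\ge f(-a)\ge2\mu c$. The case $d>a$ is
symmetric. Setting $d=g_k-g_i$ and summing over all $(i,k)$ shows that
\eqref{eq:driftL} with $n=\mu$ is at least $cH_\mu/\mu$. Apply
Lemma~\ref{lem:drift}. \qed
\end{proof}

\section{Conclusion}

Two one-step drift estimates determine the growth rate of the noise-free
$(\mu+1)$-ES with Gaussian increments up to an absolute constant. Neither needs
any information about the typical shape of the population, and
Lemmas~\ref{lem:upper} and~\ref{lem:lower} apply to other mutation distributions
as well.

We have not treated the noisy model of~\cite{LR}, in which selection is based on
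perturbed fitness values. The proof of Lemma~\ref{lem:upper} does not depend on
which individual is deleted, but that of Lemma~\ref{lem:sums} does. A substitute
for the latter would be a step towards Real's question about the best population
size under noise.

\end{document}
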